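# When Lagrange Multipliers Determine the Solution of a Polynomial Program

Claude

*Autonomous unpublished manuscript*

## I. Introduction

In a program with a strictly concave objective and convex constraints, a multiplier vector belongs to only one point. In this paper we ask how much of this survives in nonconcave programs. For polynomial programs, and for almost all linear terms and right-hand sides, either half of the classical hypothesis turns out to be enough. The objective may be strictly concave and the constraints arbitrary. Alternatively, the objective may be arbitrary, provided the constraints with positive multipliers are convex and by themselves define a bounded region. When some Lagrangian has a nonsingular leading form, we also determine, for almost all data, exactly which points share a multiplier.

Consider the problem

$$(P_{c,b}):\qquad \text{maximize } f(x)+\langle c,x\rangle,\quad\text{subject to } g(x)\le b,$$

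where $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ are fixed polynomials and $(c,b)\in\mathbb R^{n+m}$ are the data. A point $x$ is a Kuhn-Tucker point with multiplier $\lambda\ge0$ if

$$D_1:\ \nabla f(x)+c=\sum_{i=1}^m\lambda_i\nabla g_i(x),\qquad D_2:\ g(x)\le b,\qquad D_3:\ \langle\lambda,g(x)-b\rangle=0.$$

Two distinct Kuhn-Tucker points with a common multiplier $\lambda$ will be called *twins*. The set $B=\{i:\lambda_i>0\}$ is the *support* of $\lambda$ and of the twins, and we write $g_B=(g_i)_{i\in B}$. Throughout, $B$ is assumed nonempty.

Gould and Howe [1] showed how a known multiplier $\lambda^*$ can be used to look for a local solution $x^*$. Under second order conditions, $x^*$ is a local maximizer of the extended Lagrangian

$$P(x,k,\beta)=f(x)+\langle c,x\rangle-\sum_{i=1}^m\beta_i\,[\exp(k(g_i(x)-b_i))-1]\tag{1.1}$$

for large $k$ and $\beta=\lambda^*/k$. One therefore searches among these maximizers for a point satisfying $D_2$ and $D_3$. In their Section V they observe that the search may return a twin of $x^*$. They found no weak conditions excluding this, but regarded it as "unlikely". This suggests the following question. For which $f$ and $g$ are there no twins for almost all $(c,b)$?

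Two obstacles stand in the way of an answer.

1. The usual transversality argument does not apply. Twins satisfy more equations than there are unknowns, but the data enter the equations at both points in the same way. They cancel on subtraction, so perturbing them need not separate the points.

2. Twins need not be unlikely. A $C^\infty$ objective on a disc can have twin local solutions for an open set of data. So can a polynomial objective with one convex quadratic constraint.

The earlier work closest to this question is of three kinds. Spingarn and Rockafellar [2] use the same perturbations as we do, and obtain a unique multiplier and the strong second order conditions at each local solution. Drusvyatskiy, Ioffe and Lewis [3] obtain such conclusions for semialgebraic problems, together with finiteness of the set of critical points. These results do not compare multipliers at different points. Next, Nie [4] expresses the multiplier as a polynomial in the point when the constraints are nonsingular, which is the direction opposite to ours. Finally, the point is known to be recoverable in special cases. For a quadratic objective on a sphere this underlies the secular equation of Forsythe and Golub [5]. For a form with *all* coefficients generic, Cartwright and Sturmfels [6] show that its critical points on the sphere have distinct multipliers, up to sign. We know of no earlier result of this kind for an arbitrary fixed objective.

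We shall prove that, for almost all $(c,b)$, there are no twins with support $B$ if any one of the following conditions holds.

> $A_1$: Some level set $\{x\in\mathbb R^n:g_B(x)=b^0\}$ is finite and nonempty.
>
> $A_2$: The function $f-\varphi\circ g_B$ is strictly concave for some polynomial $\varphi$.
>
> $A_3$: The map $g_B$ is affine, and $f$ is strictly concave on some nonempty level set of $g_B$.

The level sets and the function $\varphi$ need have no relation to the data or the multiplier under study. Condition $A_1$ does not involve $f$, and holds for instance whenever $B$ contains a ball constraint. Condition $A_2$ holds if the ordinary Lagrangian is strictly concave for a single multiplier vector indexed by $B$, of any sign. Thus uniqueness in one instance of a polynomial family forces the multiplier to determine the point in almost every instance, however many local solutions there may be.

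These statements are proved in Section II. Section III applies them to convex constraints and to the search in [1]. Section IV shows that, if some Lagrangian has a nonsingular leading form, twins persist only when the program splits off a subproblem free of the constraints in $B$. Section V gives examples showing the need for the hypotheses. In Section VI the point is shown to be a rational function of the data and the multiplier whenever some linear combination of the constraints in $B$ has a nondegenerate critical point.

## II. Results

"For almost all $(c,b)$" will mean outside the zero set of a nonzero polynomial. All our exceptional sets are semialgebraic, so this is equivalent to their having measure zero [7].

Fix $B$. In the lemmas, and in the proofs of the theorems, we delete the constraints outside $B$ and write $g,b,\lambda,m$ for $g_B,b_B,\lambda_B,|B|$. Put

$$L(x,\lambda)=f(x)-\langle\lambda,g(x)\rangle,\qquad C=-\nabla_xL,\qquad \Phi(x,\lambda)=(C(x,\lambda),g(x)).$$

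A Kuhn-Tucker point whose multiplier has support $B$ satisfies

$$\Phi(x,\lambda)=(c,b).\tag{2.1}$$

Only (2.1) will be used to exclude twins, so the arguments cover equality constraints as well. We allow complex $x$ and $\lambda$, and extend $\langle\cdot,\cdot\rangle$ bilinearly.

Let $F\subset\mathbb R$ be a finitely generated field containing the coefficients of $f$ and $g$. In some proofs it will be taken to contain finitely many further numbers. A complex vector is *generic* if its coordinates are algebraically independent over $F$. The real vectors which are not generic form a null set, so it suffices to treat generic data. We use three standard facts (see [8], [9]).

(a) The critical values of a complex polynomial map with coefficients in $F$ lie in the zero set of a nonzero polynomial over $F$.

(b) Any generic vector can be carried to any other of the same length by an automorphism of $\mathbb C$ fixing $F$.

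(c) Let $F'\subset\mathbb C$ be a finitely generated field and $I$ a prime ideal of polynomials over $F'$. The automorphisms of $\mathbb C$ fixing $F'$ permute the irreducible components of the complex zero set of $I$ transitively. The dimension of each component is the transcendence degree over $F'$ of the quotient by $I$.

**LEMMA 1.** Let $(c,b)$ be generic, and suppose (2.1) has a complex solution.

(i) There are finitely many solutions. Each is generic, and the Jacobian of $\Phi$ is nonsingular at each.

(ii) The set $M_c=\{(\xi,\mu)\in\mathbb C^{n+m}:C(\xi,\mu)=c\}$ is a complex manifold of dimension $m$. Its irreducible components are pairwise disjoint, and the automorphisms of $\mathbb C$ fixing $F(c)$ permute them transitively.

PROOF: For a solution $(x,\lambda)$, the field $F(x,\lambda)$ contains $F(c,b)$, which has transcendence degree $n+m$ over $F$. Hence $(x,\lambda)$ is generic. By (a), $(c,b)$ is a regular value of $\Phi$, and the rest of (i) follows.

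Likewise $c$ is a regular value of $C$, so $M_c$ is smooth of dimension $m$ and its components are disjoint. The ring $F(c)[\xi,\mu]/(C-c)$ is a nonzero localization of $F[c,\xi,\mu]/(C-c)\cong F[\xi,\mu]$. It is therefore a domain, and (c) applies. □

The next lemma is the basis of all that follows. It says that when $b$ is varied, twins move together and the vector between them does not change.

**LEMMA 2.** Let $(c,b)$ be generic, and let $(x,\lambda)$ and $(y,\lambda)$ be complex solutions of (2.1). Let $(x_1,\lambda^1)$ and $(x_2,\lambda^2)$ be the holomorphic local inverses of $\Phi$ through these two points.

(i) There is a holomorphic function $h$ such that, for all $(c',b')$ near $(c,b)$,
$$\lambda^1(c',b')=\lambda^2(c',b'),\qquad x_2(c',b')-x_1(c',b')=\nabla h(c').$$

(ii) Let $u=y-x$, and let $M$ be the component of $M_c$ containing $(x,\lambda)$. Then
$$\Phi(\xi+u,\mu)=\Phi(\xi,\mu)\quad\text{for every }(\xi,\mu)\in M.$$

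PROOF: Let $Z$ be the common zero set of all polynomials over $F$ which vanish at $(x,y,\lambda)$. By (c) and Lemma 1, every component of $Z$ has dimension at least $n+m$. Each point $(\xi,\eta,\mu)$ of $Z$ satisfies $\Phi(\xi,\mu)=\Phi(\eta,\mu)$. Near $(x,y,\lambda)$ it therefore has the form $(x_1(z),x_2(z),\lambda^1(z))$, where $z\in\mathbb C^{n+m}$ satisfies $\lambda^1(z)=\lambda^2(z)$. Unless $\lambda^1=\lambda^2$ identically near $(c,b)$, such $z$ form an analytic set of dimension less than $n+m$, which is impossible. This proves the first identity.

Put $v_j=f(x_j)+\langle c',x_j\rangle$. Stationarity and the equation $g(x_j)=b'$ give the envelope formula

$$dv_j=\langle x_j,dc'\rangle+\langle\lambda^j,db'\rangle.$$

Since $\lambda^1=\lambda^2$, on a small polydisc $v_2-v_1$ is a function $h$ of $c'$ alone. Its gradient is $x_2-x_1$, which proves (i).

Now fix $c'=c$ and vary $b'$. The points $(x_1,\lambda^1)$ fill an open subset of $M$, and $x_2=x_1+u$ throughout. The polynomial identity in (ii) thus holds on an open subset of the irreducible variety $M$, and hence on all of $M$. □

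**THEOREM 1.** Let $f$ and $g$ be polynomials, and suppose $A_1$ holds. Then for almost all $(c,b)$ the problem $(P_{c,b})$ has no twins with support $B$.

REMARK: Only the real level set is required to be finite. The complex level set may have positive dimension, and no nondegeneracy is assumed. The proof begins with the quadratic penalty used by McShane [10] to derive the multiplier rule.

PROOF OF THEOREM 1. Let $F$ contain the coordinates of the finitely many real points at which $g=b^0$, and let $x^0$ be one of these points. Let $(c,b)$ be real and generic, and let $(x,\lambda)$ and $(x+u,\lambda)$ be real solutions of (2.1). We must show that $u=0$.

Choose a closed ball about $x^0$ containing no other point of the level set. For $t=1,2,\dots$, let $x^t$ maximize

$$f(\xi)+\langle c,\xi\rangle-\tfrac t2\|g(\xi)-b^0\|^2$$

on this ball. Comparison with $x^0$ gives $g(x^t)\to b^0$, and so $x^t\to x^0$. For large $t$ the point $x^t$ is interior, and stationarity gives

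$$\big(x^t,\;t(g(x^t)-b^0)\big)\in M_c.$$

Some component $M_0$ of $M_c$ contains these points for infinitely many $t$. It therefore has the following property:

$$\text{every complex polynomial in $\xi$ which vanishes on the component vanishes at } x^0.\tag{2.2}$$

Any other component is $\sigma M_0$ for an automorphism $\sigma$ fixing $F(c)$, and $\sigma x^0=x^0$. Applying $\sigma^{-1}$ to the coefficients of a polynomial, we see that $\sigma M_0$ also has property (2.2).

By Lemma 2, $g(\xi+u)-g(\xi)$ vanishes on a component of $M_c$. Hence $g(x^0+u)=b^0$. Since $u$ is real, $x^0+u$ belongs to the finite level set, and so $u\in F^n$.

The polynomials $g(\xi+u)-g(\xi)$ now have coefficients in $F$ and vanish at the generic point $x$. They are therefore identically zero. Thus $g(x^0+ju)=b^0$ for every integer $j$, and finiteness of the level set gives $u=0$. □

**THEOREM 2.** Let $f$ and $g$ be polynomials, and suppose $A_2$ or $A_3$ holds. Then for almost all $(c,b)$ the problem $(P_{c,b})$ has no twins with support $B$.

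PROOF: We use a parity count of the kind applied in [11] to injective polynomial maps. Let $F$ contain the coefficients of $\varphi$ in case $A_2$, or the coordinates of the level $b^0$ in case $A_3$. Let $(c,b)$ be real and generic, and let $(x,\lambda)$ and $(x+u,\lambda)$ be real solutions of (2.1). In the two cases define, respectively,

$$N=\{(\xi,\mu):\mu=\nabla\varphi(g(\xi))\},\qquad N=\{(\xi,\mu):g(\xi)=b^0\}.$$

In the second case the affine map $g$ has rank $m$, by Lemma 1(i). So in both cases $N\subset\mathbb C^{n+m}$ is isomorphic over $F$ to $\mathbb C^n$.

The map $C$ is injective on the real points of $N$. In the first case it equals $-\nabla(f-\varphi\circ g)$ there. In the second, suppose $C(\xi,\mu)=C(\xi',\mu')$. Taking the inner product with $\xi-\xi'$ gives $\langle\nabla f(\xi)-\nabla f(\xi'),\xi-\xi'\rangle=0$. Hence $\xi=\xi'$ by strict concavity, and $\mu=\mu'$ because $g$ has rank $m$.

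By invariance of domain, the image of the real points of $N$ is open in $\mathbb R^n$, so it contains a generic vector $c'$. The set $N\cap M_{c'}$ is finite by (a). It contains exactly one real point, and its other points come in conjugate pairs. Its cardinality is therefore odd. By (b), the same is true of $N\cap M_c$.

The automorphisms fixing $F(c)$ preserve $N$. By Lemma 1(ii), the points of $N\cap M_c$ are thus divided equally among the components of $M_c$, and each component receives an odd number.

The component $M$ through the real point $(x,\lambda)$ is mapped to itself by complex conjugation. It follows that $N\cap M$ contains a real point $(\xi,\mu)$. By Lemma 2, $g(\xi+u)=g(\xi)$ and $C(\xi+u,\mu)=c$. Hence $(\xi+u,\mu)$ is also a real point of $N\cap M_c$, and injectivity gives $u=0$. □

## III. Discussion

Condition $A_1$ holds if one of the functions $g_i$, $i\in B$, attains its global minimum, and does so at only finitely many points. It holds if the variables are partitioned into blocks and $B$ constrains the squared norm of each block. It also holds for orthogonality constraints $X^TX=b$ on a matrix variable. In the last two cases the level set at zero is a single point.

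For convex constraints $A_1$ follows from boundedness. For a single convex constraint, boundedness is also necessary for the conclusion of Theorem 1 to hold for every objective.

**COROLLARY 1.** (i) Suppose the polynomials $g_i$, $i\in B$, are convex, and $\{x:g_B(x)\le b^0\}$ is nonempty and bounded for some $b^0$. Then for every polynomial $f$ and almost all $(c,b)$, there are no twins with support $B$.

(ii) Let $m=1$ and $n\ge2$, and let $g$ be a nonconstant convex polynomial with an unbounded sublevel set. Then there is a polynomial $f$ such that, for a nonempty open set of data, two strict local solutions share a positive multiplier.

PROOF: (i) The convex function $\max_{i\in B}(g_i-b^0_i)$ has a nonempty bounded sublevel set, so all its sublevel sets are bounded [12, Corollary 8.7.1]. Hence the convex analytic function $\sum_{i\in B}\exp(g_i)$ tends to infinity with $\|x\|$. If it had two minimizers it would be constant on a segment, and by analyticity on a whole line. It therefore has a unique minimizer $x^0$. The level set of $g_B$ through $x^0$ is $\{x^0\}$, and Theorem 1 applies.

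(ii) There is a direction along which $g$ is nonincreasing on every line [12, Theorem 8.6]. A nonincreasing convex polynomial in one variable is affine. Its slope is the same on all these lines [12, Theorem 8.5]. After a linear change of variables we thus have

$$g(w,z)=p(w)+az,\qquad w\in\mathbb R^{n-1},\ z\in\mathbb R.$$

Suppose $a\ne0$. Take $f=g+q$, where $q(w)=-(w_1^2-1)^2-\sum_{j\ge2}w_j^2$. Using $t=g(w,z)$ as a coordinate in place of $z$, the problem is to maximize

$$(1+c_z/a)\,t+q(w)+\langle c_w,w\rangle-(c_z/a)\,p(w),\quad\text{subject to } t\le b.$$

For small $c$ and any $b$ there are two strict local solutions, with $t=b$ and $w$ near $(\pm1,0,\dots,0)$. Both have multiplier $1+c_z/a$.

Suppose $a=0$. Choose $\bar w$ with $\nabla p(\bar w)\neq0$, and take $f=p(w)-\|w-\bar w\|^2-(z^2-1)^2$. The problem separates. At $c=0$ and $b=p(\bar w)$, the problem in $w$ has the solution $\bar w$, with multiplier $1$ and negative definite Lagrangian Hessian. By the implicit function theorem, a strict local solution with positive multiplier persists for nearby data. The unconstrained problem in $z$ has two strict local maximizers near $\pm1$, and these give the twins. □

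We now return to the search among the local maximizers of (1.1).

**COROLLARY 2.** Let $f$ and $g$ be polynomials. For almost all $(c,b)$ the following is true. Let $x^*$ be a local solution of $(P_{c,b})$ whose multiplier $\lambda^*$ has a support satisfying $A_1$, $A_2$ or $A_3$. Then for all sufficiently large $k$, exactly one local maximizer of $P(\cdot,k,\lambda^*/k)$ satisfies $D_2$ and $D_3$ with $\lambda=\lambda^*$, namely $x^*$.

PROOF: By [2], for almost all data every local solution has linearly independent active gradients, and satisfies strict complementarity and the second order sufficiency conditions. Theorem 1 of [1] states that such a point is a local maximizer of $P(\cdot,k,\lambda^*/k)$ for all large $k$.

At any point satisfying $D_2$ and $D_3$, the gradient of this function is $\nabla f+c-\sum\lambda_i^*\nabla g_i$. A second local maximizer satisfying $D_2$ and $D_3$ would thus be a twin of $x^*$. There are finitely many supports, so Theorems 1 and 2 exclude this for almost all data. □

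These results concern the information carried by the multiplier, and give no bound on the cost of finding $x^*$. We do not know whether "finite" can be replaced by "compact" in $A_1$.

## IV. Decomposition

There is one evident way to produce twins. To any program, add new unconstrained variables with a separate objective having several stationary points. The multiplier cannot tell which of these points has been chosen. We show that this is the only mechanism, under a condition on the terms of highest degree alone.

A homogeneous polynomial is *nonsingular* if its gradient has no complex zero except the origin. In each degree $D\ge2$ almost every form is nonsingular, and $\sum x_j^D$ is an example. The condition is as follows.

> $A_4$: The largest degree $D$ among $f$ and the $g_i$, $i\in B$, is at least $2$, and for some $\lambda^0$ the homogeneous part of degree $D$ of $f-\langle\lambda^0,g_B\rangle$ is nonsingular.

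The proof proceeds by averaging a point over its complex twins. We resume the conventions of Section II, and for generic $(x,\lambda)$ we put

$$T(x,\lambda)=\{y\in\mathbb C^n:\Phi(y,\lambda)=\Phi(x,\lambda)\}.$$

**LEMMA 3.** Suppose (2.1) has a complex solution for generic data. There is a rational map $R$ over $F$ such that, for every generic $(x,\lambda)$, the vector $R(\Phi(x,\lambda),\lambda)$ is defined and equals the mean of $T(x,\lambda)$. Near each generic point, the rational map

$$U(x,\lambda)=x-R(\Phi(x,\lambda),\lambda)$$

has the form $(\nabla h)\circ C$ with $h$ holomorphic.

PROOF: By the hypothesis, the components of $\Phi$ are algebraically independent over $F$, so $\Phi$ takes generic points to generic points. Let $K$ be the field of rational functions of $(x,\lambda)$ over $F$. Let $E$ be the subfield generated by $\lambda$ and the components of $\Phi$. The degree $d=[K:E]$ is finite.

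Evaluation at a generic point $(x,\lambda)$ embeds $K$ in $\mathbb C$. By Lemma 1(i), the $d$ embeddings which agree with this one on $E$ are exactly the evaluations at $(y,\lambda)$, $y\in T(x,\lambda)$. So $T(x,\lambda)$ has $d$ elements. Their mean is given by $d^{-1}\operatorname{Tr}_{K/E}(x)\in E^n$, which defines $R$.

Let $h_1,\dots,h_d$ be the functions supplied by Lemma 2(i) for the elements of $T(x,\lambda)$. For generic $(\xi,\mu)$ near $(x,\lambda)$, the $d$ points $\xi+\nabla h_j(C(\xi,\mu))$ are distinct and belong to $T(\xi,\mu)$, so they exhaust it. With $h=-d^{-1}\sum h_j$ we get $U=(\nabla h)\circ C$ at these points, and hence on a neighborhood by continuity. □

**THEOREM 3.** Let $f$ and $g$ be polynomials, and suppose $A_4$ holds. Then there are a decomposition $\mathbb R^n=V\oplus W$, possibly with $V=\{0\}$, and polynomials $q$ on $V$ and $r$ on $W$, with the following properties.

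(i) For all $v\in V$ and $w\in W$,
$$f(v+w)=q(v)+r(w),\qquad g_B(v+w)=g_B(w).\tag{4.1}$$

(ii) For almost all $(c,b)$, if $v+w$ is a Kuhn-Tucker point whose multiplier $\lambda$ has support $B$, then the Kuhn-Tucker points with multiplier $\lambda$ are exactly the feasible points $v'+w$ with $v'\in V$ and $\nabla q(v')=\nabla q(v)$.

REMARK: If (4.1) is possible only with $V=\{0\}$, then for almost all data there are no twins with support $B$. This is so whenever there is no direction along which all the $g_i$, $i\in B$, are constant, a condition which can be checked by linear algebra. The link between direct sums and projections compatible with the Hessian, used in step 3 below, goes back to Harrison [13].

PROOF OF THEOREM 3. If (2.1) has no complex solution for generic data, take $V=\{0\}$. Otherwise let $U$ be as in Lemma 3.

*Step 1. The map $U$ is affine in $x$.* Consider the resultant of the partial derivatives of the degree $D$ part of $L(\cdot,\lambda)$. It is a polynomial in $\lambda$ over $F$ which is nonzero at $\lambda^0$. Hence this leading form is nonsingular for every generic $\lambda$. For such a $\lambda$ there are $\alpha,\alpha'>0$ with

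$$\alpha\|x\|^{D-1}-\alpha'\le\|C(x,\lambda)\|\le\alpha'(1+\|x\|)^{D-1},\qquad x\in\mathbb C^n.\tag{4.2}$$

It follows that every $y\in T(x,\lambda)$ satisfies $\|y\|\le\text{const}\cdot(1+\|x\|)$. The rational map $U(\cdot,\lambda)$ satisfies a bound of the same form on a dense set, and hence wherever it is defined. By the Riemann extension theorem and Liouville's theorem it is affine. Its second derivatives in $x$ therefore vanish identically in $(x,\lambda)$, and

$$U(x,\lambda)=\Pi(\lambda)x+a(\lambda),$$

with $\Pi$ and $a$ rational over $F$.

*Step 2. The matrix $\Pi(\lambda)$ is a projection onto a fixed subspace.* If $y\in T(x,\lambda)$, then $U(y,\lambda)-U(x,\lambda)=y-x$. That is,

$$\Pi(\lambda)(y-x)=y-x.\tag{4.3}$$

Averaging over $y$ gives $\Pi U=U$. Comparing the terms linear in $x$ gives $\Pi^2=\Pi$.

Let $S=\partial C/\partial x=-\nabla_x^2L$. By (4.2) the fibers of $C(\cdot,\lambda)$ are bounded algebraic sets, hence finite, so $\det S$ is not the zero polynomial. Near a generic point, $S$ is thus nonsingular and $(C,\lambda)$ are local coordinates. With $A=(\nabla^2h)\circ C$, differentiation of $U=(\nabla h)\circ C$ gives

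$$\Pi=AS,\qquad \partial U/\partial\lambda_i=A\nabla g_i.\tag{4.4}$$

Thus $\Pi$ and $A$ have the same range. In the local coordinates, $\Pi$ depends only on $\lambda$ and $A$ only on $C$. The common range is therefore a fixed subspace $V_{\mathbb C}$.

Since $\Pi$ is rational, $\Pi(\lambda)$ is a projection onto $V_{\mathbb C}$ wherever it is defined. Taking $\lambda$ real shows that $V_{\mathbb C}$ is the complexification of a real subspace $V$. By (4.3), twins for generic data differ by an element of $V$.

If $V=\{0\}$ the theorem is proved. This includes the case $D=2$, where $C(\cdot,\lambda)$ is injective for generic $\lambda$ and so $U=0$. From now on let $D\ge3$ and $V\ne\{0\}$.

*Step 3. The Lagrangian splits for generic $\lambda$.* Since $A$ and $S$ are symmetric, (4.4) gives $\Pi^T=SA$ and $\Pi^TS=S\Pi$. Hence

$$\Pi^T\,\nabla_x^2L\,(I-\Pi)=0.\tag{4.5}$$

This is a rational identity, so for generic $\lambda$ it holds for all $x$. It says that $L(\cdot,\lambda)$ is the sum of a polynomial on $V_{\mathbb C}$ and a polynomial on $\ker\Pi(\lambda)$. The leading form splits in the same way. Its restriction $Q$ to $V_{\mathbb C}$ is nonsingular, since a critical point of $Q$ is a critical point of the whole form.

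Write $\partial_z$ for differentiation in the direction $z$. Since $\partial_z^{D-1}Q$ is $(D-1)!$ times the differential of $Q$ at $z$, we have

$$z\in V_{\mathbb C}\ \text{ and }\ \partial_z^jQ=0\ \text{ for some } 1\le j\le D-1\quad\Longrightarrow\quad z=0.\tag{4.6}$$

*Step 4. The splitting does not depend on $\lambda$.* Fix $i$, let a dot denote $\partial/\partial\lambda_i$, and put $e=\dot U$. The map $U$ takes values in $V_{\mathbb C}$, and $U(x+v,\lambda)=U(x,\lambda)+v$ for $v\in V_{\mathbb C}$. Hence $e$ takes values in $V_{\mathbb C}$, and on each coset of $V_{\mathbb C}$ it depends only on $\lambda$. By (4.4), $Se=\Pi^T\nabla g_i$. This yields the rational identity

$$v^TSe=\partial_vg_i,\qquad v\in V_{\mathbb C}.\tag{4.7}$$

Restrict $x$ to any one coset. Since $\dot L=-g_i$, equation (4.7) says that $\dot L-\partial_eL$ is a function of $\lambda$ alone. In particular $\partial_e\dot L=\partial_e^2L$. Differentiating $\dot L-\partial_eL$ in $\lambda_i$, and using $\ddot L=0$, we find that

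$$\partial_{\dot e}L+\partial_e^2L$$

is also a function of $\lambda$ alone.

Take $\lambda$ generic. The terms of degree $D-1$ give $\partial_{\dot e}Q=0$, so $\dot e=0$ by (4.6). The terms of degree $D-2\ge1$ then give $\partial_e^2Q=0$, so $e=0$.

Thus $\Pi$ is a constant real matrix. Let $W$ be its real kernel. By (4.7) every $g_i$ is constant along $V$. Then (4.5) holds with $f$ in place of $L$, and (4.1) follows.

Finally, under (4.1), replacing $v$ by $v'$ leaves $g_B$ and its derivative unchanged, and changes $\nabla f$ only through $\nabla q$. Together with step 2, this proves (ii). □

## V. Examples

**Polynomials cannot be replaced by smooth functions.** Take the constraint $x_1^2+x_2^2\le b$, and use polar coordinates $(r,\theta)$. Let $f$ be a compactly supported $C^\infty$ function equal to $|\theta|$ near the two points $r=1$, $\theta=\pm\pi/4$. Write $c=\rho(\cos\gamma,\sin\gamma)$. Near these points the objective is

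$$\pm\theta+\rho r\cos(\theta-\gamma).$$

For $(\rho,\gamma,b)$ near $(\sqrt2,0,1)$, put $\alpha=\arcsin\big(1/(\rho\sqrt b)\big)$, and consider the two points $r=\sqrt b$, $\theta=\gamma\pm\alpha$. At both, the derivative in $\theta$ vanishes, the second derivative in $\theta$ is $-\rho\sqrt b\cos\alpha<0$, and the derivative in $r$ is $\rho\cos\alpha>0$. Both are therefore strict local solutions, with the same multiplier

$$\lambda=\frac{\rho\cos\alpha}{2\sqrt b}.$$

Here $A_1$ holds, and $f-\lambda^0\|x\|^2$ is strictly concave for large $\lambda^0$. Yet twins occur for an open set of data. Their objective values differ by $2\gamma$, so the search in [1] may return the inferior one.

**Both $c$ and $b$ must be perturbed.** With $c=0$, the problem of maximizing $x^2$ subject to $x^2\le b$ has the solutions $\pm\sqrt b$, both with multiplier $1$, for every $b>0$. With $b=0$, the problem of maximizing $cx$ subject to $x^3-x\le0$ has the local solutions $\pm1$, both with multiplier $c/2$, for every $c>0$. Both programs satisfy $A_1$ and $A_4$, and neither splits.

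**Nonsingularity cannot be dropped from Theorem 3.** Take

$$g=x_2+x_1^2,\qquad f=g-(x_1^2-1)^2.$$

By the proof of Corollary 1(ii) there are twins for an open set of data. But $g$ is not constant along any direction, so (4.1) forces $V=\{0\}$.

**A compact feasible region is not enough.** If a large ball constraint is added to the last program, the twins remain, and the new constraint has multiplier zero. The boundedness in Corollary 1(i) must therefore come from the constraints in $B$.

## VI. Application

Let $f$ be quadratic and let the constraint be $\|x\|^2\le b$. Whenever the inverse exists, a Kuhn-Tucker point is recovered from its multiplier by

$$x=(2\lambda I-\nabla^2f)^{-1}(c+\nabla f(0)).$$

This formula reduces the problem to an equation in $\lambda$ alone [5]. For an objective of higher degree, $D_1$ will usually have many solutions for a given $\lambda$. We show that a rational formula nevertheless exists once $b$ is allowed to appear in it. We assume the following condition, which holds in particular if one of the $g_i$, $i\in B$, is strongly convex.

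> $A_5$: Some real linear combination $\langle\mu^0,g_B\rangle$ has a real critical point $x^0$ at which its Hessian is nonsingular.

**THEOREM 4.** Let $f$ and $g$ be polynomials, and suppose $A_5$ holds. Then there is a real rational map $R$ such that, for almost all $(c,b)$, every Kuhn-Tucker point $x$ whose multiplier $\lambda$ has support $B$ is given by

$$x=R(c,b_B,\lambda_B).$$

For almost all data the same formula holds for every complex solution of (2.1).

PROOF: Let $F$ contain the coordinates of $\mu^0$ and $x^0$, and let $(c,b)$ be generic. We may suppose that (2.1) has a complex solution, since otherwise there is nothing to prove. By the implicit function theorem, the equation

$$\sum_i\mu_i^0\nabla g_i(\xi)=\varepsilon\,(c+\nabla f(\xi))$$

has a convergent power series solution $\xi(\varepsilon)$ with $\xi(0)=x^0$. Its coefficients are found recursively from nonsingular linear systems over $F(c)$, so they lie in $F(c)$.

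For $\varepsilon$ in a small punctured disc, the points $(\xi(\varepsilon),\mu^0/\varepsilon)$ form a connected curve in $M_c$. This curve lies in one component $M_0$. A polynomial vanishes on the curve exactly when substitution gives the zero Laurent series. That property is preserved when an automorphism $\sigma$ fixing $F(c)$ is applied to the coefficients of the polynomial. Hence $\sigma M_0$ also contains the curve, and so $\sigma M_0=M_0$. By Lemma 1(ii), $M_c=M_0$.

Now let $(x,\lambda)$ and $(x+u,\lambda)$ be complex solutions of (2.1). The identity in Lemma 2(ii) holds on all of $M_c$, so it can be iterated. Thus $(x+ju,\lambda)$ solves (2.1) for $j=0,1,2,\dots$. There are only finitely many solutions, so $u=0$.

It follows that $T(x,\lambda)=\{x\}$, and the map $R$ of Lemma 3 returns $x$. The data for which the formula is undefined or false at some solution form a semialgebraic set containing no generic point. This proves the theorem. □

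In particular, fix any polynomial objective on a ball. For almost every linear term and radius, the critical points on the boundary sphere have pairwise distinct multipliers, and a single rational formula recovers each point from its multiplier and the data.
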